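# A Short Proof of Robustness for Learning from Noisy Complementary Labels

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Backward loss correction removes the effect of label corruption when the transition matrix is known. Ishiguro, Ishida, and Sugiyama showed that a misspecified matrix can also be tolerated if a weighted sum of the loss over the classes is constant or nearly constant. Their result consists of four theorems, proved by expanding the corrected risk and treating several cases. In this paper, we obtain all four, with their original hypotheses and constants, by taking the expectation of one pointwise inequality for the difference of two loss vectors. The proof needs no auxiliary lemma, no analysis of an equality case, and no splitting by signs. The same inequality also yields the best possible constant for asymmetric noise.

***key words:*** *complementary label, label noise, backward correction, weighted symmetric loss*

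## 1. Introduction

A *complementary label* names one class that is wrong for a given instance [1]. Such labels can be viewed as ordinary labels corrupted by a particular transition matrix. The unbiased risk estimator of Ishida et al. [2] is then an instance of *backward correction* [3]–[5], which applies the inverse of that matrix to the loss. When annotators make mistakes, however, the matrix being inverted is no longer the one that generated the data.

For ordinary labels without correction, much is known about which losses withstand noise. Ghosh et al. [6], [7] proved noise tolerance for *symmetric* losses, whose sum over the classes is constant. Zhang and Sabuncu [8] obtained approximate tolerance for the generalized cross entropy from bounds on this sum. Later, Zhou et al. [9] expressed tolerance as a pointwise property of the conditional risk, and Wang et al. [10] bounded the clean excess risk in terms of the oscillation of the sum. Recent studies have given general constructions of robust losses [11], [12].

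Ishiguro et al. [13] extended the arguments for constant and bounded sums to backward correction with a misspecified matrix. Their main result covers two conditions on the loss and two kinds of misspecification, and each of the four combinations has its own theorem and proof.

In this paper, we prove the whole result at once. We subtract the loss vectors of two classifiers before estimating anything. In the asymmetric case, the coordinates of this difference have known signs, so the hypothesis on the matrices can be multiplied by them and summed. In the symmetric case, the corresponding comparison is an identity. The complete proof is Appx. A.1, and it uses no result from the literature.

## 2. Background

This section fixes the setting, which is that of [13].

### 2.1 Ordinary-Label Learning

Let $(X,Y)$ have distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. For a measurable loss $\ell:\mathcal Y\times\mathbb R^K\to[0,\infty)$, write $\boldsymbol\ell(\boldsymbol u):=(\ell(1,\boldsymbol u),\dots,\ell(K,\boldsymbol u))^\top$. Classifiers $f:\mathcal X\to\mathbb R^K$ range over any fixed class of measurable functions, and $f^*$ denotes a minimizer of the clean risk

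$$R(f;\ell):=\mathbb E[\ell(Y,f(X))]. \tag{1}$$

### 2.2 Noisy-Label Learning with Backward Correction

The observed label $\widetilde Y$ satisfies $\mathbb P(\widetilde Y=j\mid X,Y)=T_{Yj}$ for a transition matrix $\boldsymbol T$. The learner uses an invertible transition matrix $\widehat{\boldsymbol T}$, possibly different from $\boldsymbol T$. Both have unit row sums, so $\boldsymbol T\boldsymbol 1=\widehat{\boldsymbol T}\boldsymbol 1=\boldsymbol 1$, where $\boldsymbol 1$ is the all-ones vector. The corrected loss and its risk are

$$\ell^{\leftarrow}(y,\boldsymbol u):=\big(\widehat{\boldsymbol T}^{-1}\boldsymbol\ell(\boldsymbol u)\big)_y, \tag{2}$$

$$\widetilde R(f;\ell^{\leftarrow}):=\mathbb E[\ell^{\leftarrow}(\widetilde Y,f(X))]. \tag{3}$$

### 2.3 Noisy Complementary-Label Learning

Error-free, uniformly drawn complementary labels have the transition matrix

$$\overline{\boldsymbol T}:=\frac{\boldsymbol 1\boldsymbol 1^\top-\boldsymbol I}{K-1}. \tag{4}$$

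In noisy complementary-label learning, the learner takes $\widehat{\boldsymbol T}=\overline{\boldsymbol T}$, while annotation errors move $\boldsymbol T$ away from $\overline{\boldsymbol T}$.

## 3. Robustness of Corrected Loss Functions

We now state the result of [13] and the inequality behind it. We then give a refinement and specialize to complementary labels.

### 3.1 Weighted Symmetric Condition and Its Relaxation

Define

$$\boldsymbol M:=\boldsymbol T\widehat{\boldsymbol T}^{-1},\qquad \boldsymbol w^\top:=\boldsymbol 1^\top\widehat{\boldsymbol T}^{-1}. \tag{5}$$

The condition on the loss is that, for some constants $C_1$ and $C_2$,

$$w_j>0\quad\forall j,\qquad C_1\le\boldsymbol w^\top\boldsymbol\ell(f(x))\le C_2\quad\forall x,\ \forall f. \tag{6}$$

The loss is *weighted symmetric* when $C_1=C_2$. The two kinds of misspecification are as follows.

- **(S) Symmetric case.** For some $\eta<\frac{K-1}{K}$, possibly negative, $(\widehat{\boldsymbol T}^{-1}\boldsymbol T)_{ij}=\frac{\eta}{K-1}$ for all $j\ne i$.
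- **(A) Asymmetric case.** We have $w_jM_{ii}>w_iM_{ij}$ for all $j\ne i$, and $R(f^*;\ell)=0$. Moreover, $\ell(i,\boldsymbol u)=0$ implies $\ell(j,\boldsymbol u)=\sup_{\boldsymbol v}\ell(j,\boldsymbol v)<\infty$ for all $j\ne i$.

The following statement contains Theorems 1–4 of [13] (see Appx. A.1 for the proof).

**Theorem 1** (Ishiguro et al. [13])**.** *Assume (6). Under (S), let $\kappa=\frac{|\eta|}{K-1}$, and under (A), let $\kappa=\mathbb E\big[|M_{YY}/w_Y|\big]$. In either case, every classifier $f$ satisfies*

$$\widetilde R(f^*;\ell^{\leftarrow})-\widetilde R(f;\ell^{\leftarrow})\le\kappa\,(C_2-C_1). \tag{7}$$

When $C_1=C_2$, Ineq. (7) says that $f^*$ minimizes the corrected risk, which is Theorems 1 and 2 of [13]. When $f$ is a minimizer $\widetilde f^*$ of the corrected risk, the left-hand side is non-negative and Ineq. (7) is their Theorems 3 and 4.

The proof concerns the random vector $\boldsymbol d:=\boldsymbol\ell(f^*(X))-\boldsymbol\ell(f(X))$. The left-hand side of (7) is the mean of $(\boldsymbol M\boldsymbol d)_Y$. Optimality of $f^*$ controls the mean of $d_Y$, and (6) controls $\boldsymbol w^\top\boldsymbol d$. It therefore suffices to find $a\ge0$ and $\boldsymbol c\in\mathbb R^K$ with $\mathbb E[|c_Y|]\le\kappa$ such that

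$$(\boldsymbol M\boldsymbol d)_Y\le a\,d_Y+c_Y\,\boldsymbol w^\top\boldsymbol d\quad\text{almost surely}. \tag{8}$$

Each of (S) and (A) supplies such a pair directly.

### 3.2 Refinement of the Bound

A better choice of the pair gives more than Theorem 1. Under (S), put $a=1-\frac{K\eta}{K-1}$ and $c_i=\frac{\eta}{K-1}$. Under (A), put

$$c_i=\max\Big\{0,\ \max_{j\ne i}\frac{M_{ij}}{w_j}\Big\},\qquad a=\min_i\,(M_{ii}-c_iw_i). \tag{9}$$

These values lead to the next theorem, on which Theorem 1 does not depend (see Appx. A.2 for the proof).

**Theorem 2.** *Assume (6) and either (S) or (A), with $a$ and $\boldsymbol c$ as just defined. Then $a>0$, and every classifier $f$ satisfies*

$$\widetilde R(f^*;\ell^{\leftarrow})-\widetilde R(f;\ell^{\leftarrow})\le a\big(R(f^*;\ell)-R(f;\ell)\big)+\mathbb E[|c_Y|]\,(C_2-C_1). \tag{10}$$

*Under (A), we have $\mathbb E[c_Y]<\kappa$. For given $\boldsymbol T$, $\widehat{\boldsymbol T}$, and class prior, $\mathbb E[c_Y]$ is the smallest number that can replace $\kappa$ in (7) for all losses and distributions satisfying (6) and (A).*

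Taking $f=\widetilde f^*$ shows that the clean excess risk of $\widetilde f^*$ is at most $\mathbb E[|c_Y|](C_2-C_1)/a$. For a weighted symmetric loss, the two risks thus have exactly the same minimizers. Clean-risk bounds of this type are known for $\widehat{\boldsymbol T}=\boldsymbol I$ [8], [10]. Note also that $\boldsymbol c$ in (9) vanishes when $\widehat{\boldsymbol T}=\boldsymbol T$, whereas the original constant is then $\mathbb E[1/w_Y]$.

### 3.3 Application to Noisy Complementary Labels

For the complementary matrix, the hypotheses can be read off from $\boldsymbol T$ (see Appx. A.3 for the proof).

**Corollary 1** (Ishiguro et al. [13])**.** *Let $\widehat{\boldsymbol T}=\overline{\boldsymbol T}$, and assume $C_1\le\sum_i\ell(i,f(x))\le C_2$ for all $x$ and $f$.*

*(i) If $T_{ij}=\frac{K-1-\eta}{(K-1)^2}$ for all $j\ne i$, where $0\le\eta<\frac{K-1}{K}$, then (7) holds with $\kappa=\frac{\eta}{K-1}$.*

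*(ii) If $T_{ii}<T_{ij}$ for all $j\ne i$, and $f^*$ and $\ell$ are as in (A), then (7) holds with $\kappa=\mathbb E[1-(K-1)T_{YY}]$.*

Setting $C_1=C_2$ or $f=\widetilde f^*$ recovers the four parts of Corollary 1 in [13].

## 4. Comparison with Earlier Proofs

The only earlier proof of Theorem 1 that we know is the one in [13]. Table 1 lists its steps and what takes their place.

**Table 1** Steps of the original proof and their replacements.

| Location in [13] | Original step | Present proof |
|---|---|---|
| Lemma 1 | Show that $\sum_jw_j=K$ and that $\ell^{\leftarrow}$ is symmetric | Not needed |
| Theorem 1 | Expand the risk through eleven equalities | One matrix product |
| Theorem 2 | Eliminate the true-class loss and regroup the risk | Multiply the hypothesis by $d_j$ and sum |
| Theorem 2 | Take a corrected-risk minimizer and analyze an equality case | Not needed, since $f$ is arbitrary |
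| Theorem 3 | Bound the risk on both sides, separately for $\eta\ge0$ and $\eta<0$ | $\lvert\boldsymbol w^\top\boldsymbol d\rvert\le C_2-C_1$ |
| Theorem 4 | Split a coefficient into positive and negative parts, bound the risk on both sides, and recombine | The same bound |

Several ingredients come from earlier work. Treating the loss as a vector on which transition matrices act is standard [4], [5]. Under (S), our identity is the weighted form of the affine relation between risks in Theorem 1 of [7], and the saving lies only in how it is derived and used. Under (A), the observation that $f^*$ maximizes every wrong-class loss appears in [7] and [13], and the pointwise viewpoint appears in [9].

The main saving is under (A). The proofs in [7] and [13] rewrite each risk in terms of the wrong-class losses and carry the resulting sum to the end of the argument. The difference of these sums is exactly the slack in (8), so a termwise comparison makes it unnecessary to compute them. This also shortens the proof of the unweighted special case, Theorem 3 of [7].

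## 5. Conclusion

We derived the four robustness theorems of Ishiguro et al. from one pointwise inequality for a difference of loss vectors. The argument handles constant and bounded weighted sums together and does not assume that the corrected risk attains its minimum. With a different choice of coefficients, it gives the optimal constant in the asymmetric case and a bound on the clean excess risk.

## References

[1] T. Ishida, G. Niu, W. Hu, and M. Sugiyama, "Learning from complementary labels," Advances in Neural Information Processing Systems, pp.5639–5649, 2017.

[2] T. Ishida, G. Niu, A.K. Menon, and M. Sugiyama, "Complementary-label learning for arbitrary losses and models," Proc. 36th International Conference on Machine Learning, pp.2971–2980, 2019.

[3] N. Natarajan, I.S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," Advances in Neural Information Processing Systems, 2013.

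[4] B. van Rooyen and R.C. Williamson, "Learning in the presence of corruption," arXiv preprint arXiv:1504.00091, 2015.

[5] G. Patrini, A. Rozza, A.K. Menon, R. Nock, and L. Qu, "Making deep neural networks robust to label noise: A loss correction approach," IEEE Conference on Computer Vision and Pattern Recognition, pp.2233–2241, 2017.

[6] A. Ghosh, N. Manwani, and P.S. Sastry, "Making risk minimization tolerant to label noise," Neurocomputing, vol.160, pp.93–107, 2015.

[7] A. Ghosh, H. Kumar, and P.S. Sastry, "Robust loss functions under label noise for deep neural networks," Proc. Thirty-First AAAI Conference on Artificial Intelligence, pp.1919–1925, 2017.

[8] Z. Zhang and M.R. Sabuncu, "Generalized cross entropy loss for training deep neural networks with noisy labels," Advances in Neural Information Processing Systems, pp.8778–8788, 2018.

[9] X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji, "Asymmetric loss functions for learning with noisy labels," Proc. 38th International Conference on Machine Learning, 2021.

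[10] J. Wang, X. Zhou, X. Liu, G. Hu, D. Zhai, J. Jiang, and H. Li, "Variation-bounded loss for noise-tolerant learning," arXiv preprint arXiv:2511.12143, 2025.

[11] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère, "Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels," arXiv preprint arXiv:2605.20347, 2026.

[12] P. Hu and J. Ma, "Robust losses from univariate base functions for noisy-label learning," arXiv preprint arXiv:2607.16768, 2026.

[13] H. Ishiguro, T. Ishida, and M. Sugiyama, "Learning from noisy complementary labels with robust loss functions," IEICE Trans. Inf. & Syst., vol.E105-D, no.2, 2022. DOI: 10.1587/transinf.2021EDP7035.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

*Proof.* Let $\boldsymbol d=\boldsymbol\ell(f^*(X))-\boldsymbol\ell(f(X))$. It is bounded, since $0\le\ell(j,f(x))\le C_2/w_j$ for every classifier. Optimality of $f^*$, condition (6), and conditioning on $(X,Y)$ give, respectively,

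$$\mathbb E[d_Y]\le0,\qquad|\boldsymbol w^\top\boldsymbol d|\le C_2-C_1,\qquad \widetilde R(f^*;\ell^{\leftarrow})-\widetilde R(f;\ell^{\leftarrow})=\mathbb E[(\boldsymbol M\boldsymbol d)_Y].$$

Under (S), put $b=\frac{\eta}{K-1}$ and $a=1-Kb>0$. The matrix $\widehat{\boldsymbol T}^{-1}\boldsymbol T$ has unit row sums, so it equals $a\boldsymbol I+b\boldsymbol 1\boldsymbol 1^\top$. Hence $\boldsymbol M=\widehat{\boldsymbol T}(a\boldsymbol I+b\boldsymbol 1\boldsymbol 1^\top)\widehat{\boldsymbol T}^{-1}=a\boldsymbol I+b\boldsymbol 1\boldsymbol w^\top$, and

$$(\boldsymbol M\boldsymbol d)_Y=a\,d_Y+b\,\boldsymbol w^\top\boldsymbol d.$$

Under (A), almost surely $\ell(Y,f^*(X))=0$, so for each $j\ne Y$ the loss $\ell(j,f^*(X))$ is maximal and $d_j\ge0$. Multiply $M_{Yj}\le\frac{M_{YY}}{w_Y}w_j$, which is an equality for $j=Y$, by $d_j$ and sum over $j$:

$$(\boldsymbol M\boldsymbol d)_Y\le\frac{M_{YY}}{w_Y}\,\boldsymbol w^\top\boldsymbol d.$$

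In both cases, taking expectations gives (7). □

### A.2 Proof of Theorem 2

*Proof.* Ineq. (10) follows from (8) by taking expectations. Under (S), Appx. A.1 has already established (8) and $a>0$, so assume (A).

The rows of $\boldsymbol M$ sum to one. If $M_{ii}\le0$, then (A) would make every other entry of row $i$ negative, which is impossible. Thus $0\le c_i<M_{ii}/w_i$ for all $i$, which gives $a>0$ and $\mathbb E[c_Y]<\kappa$. Almost surely $d_Y\le0\le d_j$ for all $j\ne Y$, so (9) implies

$$M_{YY}d_Y\le(a+c_Yw_Y)d_Y,\qquad M_{Yj}d_j\le c_Yw_jd_j\quad(j\ne Y).$$

Summing proves (8), and hence (10). In particular, $\mathbb E[c_Y]$ can replace $\kappa$ in (7).

To see that no smaller number can, let $X=Y$ have the given prior and fix $0<\varepsilon<1$. For each $i$, choose $j(i)\ne i$ maximizing $M_{ij}/w_j$ over $j\ne i$. With $\boldsymbol e_i$ the standard basis vectors, take a loss whose weighted vector $(w_k\ell(k,\boldsymbol u))_{k=1}^K$ ranges over exactly the values

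$$\boldsymbol p_i=2(\boldsymbol 1-\boldsymbol e_i),\qquad \boldsymbol q_i=\boldsymbol p_i+\varepsilon\boldsymbol e_i-\boldsymbol e_{j(i)},\qquad i\in\mathcal Y.$$

Then (6) holds with $C_1=2K-3$ and $C_2=2K-2$. A zero occurs only in coordinate $i$ of $\boldsymbol p_i$, whose other coordinates take the maximal value 2. Thus (A) holds for a classifier $f^*$ that produces $\boldsymbol p_i$ at $x=i$.

Let $f$ produce $\boldsymbol q_i$ at $x=i$ if $c_i>0$, and $\boldsymbol p_i$ otherwise. Then $(\boldsymbol M\boldsymbol d)_Y$ equals $c_Y-\varepsilon M_{YY}/w_Y$ when $c_Y>0$, and zero otherwise. As $\varepsilon\to0$, the left-hand side of (7) tends to $\mathbb E[c_Y]$, while $C_2-C_1=1$. □

### A.3 Proof of Corollary 1

*Proof.* Direct multiplication shows that $\overline{\boldsymbol T}^{-1}=\boldsymbol 1\boldsymbol 1^\top-(K-1)\boldsymbol I$. Therefore $\boldsymbol w=\boldsymbol 1$, condition (6) holds, and $M_{ij}=1-(K-1)T_{ij}$.

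In (i), $\boldsymbol T$ is a linear combination of $\boldsymbol I$ and $\boldsymbol 1\boldsymbol 1^\top$, so it commutes with $\overline{\boldsymbol T}^{-1}$. Hence $(\overline{\boldsymbol T}^{-1}\boldsymbol T)_{ij}=M_{ij}=\frac{\eta}{K-1}$ for $j\ne i$, which is (S).

In (ii), $T_{ii}<T_{ij}$ gives $M_{ii}>M_{ij}$, so (A) holds. It also gives $T_{ii}<1/K$, so $|M_{ii}|=1-(K-1)T_{ii}$.

Theorem 1 now yields both claims. □
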